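\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Predicting Individual Coefficients by Regularized Maximum Likelihood in the Random Coefficients Model with Bounded Regressors}
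\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the linear random coefficients model with bounded regressors, recovering the distribution of the coefficients is severely ill-posed. We show that predicting the coefficients of an individual is almost well-posed. Let the coefficients be bounded, and let the $d$ regressors have a density on a cube that is bounded above and away from zero. If two otherwise arbitrary coefficient distributions generate data at total variation distance $\eps$, then their posterior means differ by $O(\eps\ln^2(1/\eps))$ on average. We deduce minimax rates, up to logarithmic factors, for the mean absolute distance to the Bayes rule and for the regret of treatment choice. Over sufficiently large balls of distributions with finite $s$-energy, $1<s\le d+1$, the rate is $n^{-(s-1)/(4s-2)}$, whatever the number of regressors. For square integrable densities without any smoothness it is $n^{-d/(4d+2)}$, an exponent that improves with $d$. At $s=1$ uniform consistency fails. A regularized maximum likelihood estimator computed from slightly perturbed responses attains these rates adaptively. Finally, the posterior expectation of a function of the coefficients can be learned at a polynomial rate if the function is real analytic near the coefficient domain, and only if it is real analytic in its interior, up to a null set.
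\end{abstract}

\section{Introduction}\label{sec:intro}

Individuals who look alike often respond differently to a change in a price, an income or a dose. The linear random coefficients model describes this heterogeneity without parametric assumptions:
\begin{equation}\label{eq:model}
Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di},\qquad i=1,\ldots,n.
\end{equation}
The vectors $\bbeta_i=(\beta_{0i},\ldots,\beta_{di})^\top$ are drawn independently from an unknown distribution $\mu$. They are independent of the i.i.d.\ regressors $X_i=(X_{1i},\ldots,X_{di})^\top$, and only $(X_i,Y_i)$ is observed. The regression error is part of $\beta_{0i}$. Its law is unknown and it may depend on the slopes.

\cite{DMR} estimate the density of $\mu$ by regularized maximum likelihood, with the aim of handling bounded regressors. Their theory turns a good Kullback--Leibler fit into a small estimation error by means of a variational source condition. They verify this condition for designs that cover all directions. With bounded regressors, however, minimax rates for the density over Sobolev-type classes are logarithmic \citep{HH16,GG22}. This leaves open what a distribution that fits the data well can be trusted for.

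We show that it can be trusted for predicting individual coefficients. If $\mu$ were known, the best prediction of $\bbeta_i$ would be the posterior mean $\E_\mu[\bbeta_i|X_i,Y_i]$. The empirical Bayes approach of \cite{Robbins} replaces $\mu$ by an estimate. For bounded coefficients and a design density bounded above and below on a cube, we prove the following.

\begin{enumerate}
\item The posterior mean depends on the distribution of the data in a Lipschitz manner, up to a squared logarithm (Theorem \ref{thm:stab}). This holds for all coefficient distributions, including singular ones, and needs no source condition.

\item If $\mu$ is at least $s$-dimensional in the sense of finite energy, $1<s\le d+1$, the minimax rate for the mean absolute distance to the Bayes rule is $n^{-(s-1)/(4s-2)}$ up to logarithms. The same is true for the regret of treatment choice. We also find the rate for smooth densities, and show that uniform consistency fails at $s=1$ (Theorems \ref{thm:rate} and \ref{thm:lower}). The rates are attained by regularized maximum likelihood after a small perturbation of the responses. Without the perturbation, a Sobolev penalty of order greater than $1/2$ gives $n^{-1/6}\ln^2n$ on the corresponding Sobolev balls, for every $d$ (Theorem \ref{thm:orig}).

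\item The posterior expectation of $g(\bbeta_i)$ can be learned at a polynomial rate if $g$ is real analytic near the coefficient domain, and only if $g$ is real analytic in its interior, up to a null set (Theorems \ref{thm:rate} and \ref{thm:analytic}). So posterior means and variances are accessible at such rates, while the posterior probability that a slope is positive is not.
\end{enumerate}

Estimation of $\mu$ itself was studied by \cite{BH92}, \cite{BFH96}, \cite{HKM10} and \cite{HM20}, among others. Identification of the posterior mean follows from \cite{HM07}, who express conditional mean derivatives through conditional quantiles. The closest work is \cite{Gaillac}, who introduced individual prediction in model \eqref{eq:model}. He gives one estimator based on a minimum distance fit of $\mu$. For continuous regressors he gives a second, rate-optimal one, based on an explicit formula for the posterior mean in terms of the observed distribution. The idea that individual prediction can bypass the ill-posed problem is therefore his. To our knowledge, the stability inequality for arbitrary distributions, the rates without smoothness, the threshold $s=1$ and the role of analyticity are new.

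For Gaussian location mixtures, inequalities between regret and Hellinger distance are due to \cite{JZ09} and, in sharp form, to \cite{CW26}. \cite{KPT26} study how the regularity of the target function affects empirical Bayes rates. \cite{JG21} analyze maximum likelihood when independent Gaussian noise of known variance is added to \eqref{eq:model}. Such noise makes the observed densities analytic. In model \eqref{eq:model} they need not even exist, and we will see that the Gaussian form of the regret inequality is false.

Section \ref{sec:method} describes the method, Section \ref{sec:rates} states the results, and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{Method}\label{sec:method}

Put $D=d+1$, $B=[-1,1]^D$, $\calX=[-1,1]^d$, and $\bx=(1,x^\top)^\top$ for $x\in\calX$. Let $\calP$ be the set of probability measures on $B$, and let $f_X$ be the design density. For a finite signed or complex measure $\sigma$ we write $\|\sigma\|$ for the total variation norm and $\F\sigma(\xi)=\int e^{-i\xi^\top\bb}d\sigma(\bb)$. Let $T_x\sigma$ be the image of $\sigma$ under $\bb\mapsto\bb^\top\bx$. Its density, if there is one, is the Radon transform $T\sigma(x,y)$. We set
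\[
\|T\sigma\|=\int_\calX\|T_x\sigma\|\,f_X(x)\,dx .
\]
Thus $\|T(\mu-\nu)\|$ is the total variation norm of the difference between the laws of $(X,Y)$ under $\mu$ and under $\nu$.

\paragraph{The estimator.} We use the regularization functionals
\[
\calR_s(\nu)=\int_{\R^D}|\F\nu(\xi)|^2(1+|\xi|^2)^{(s-D)/2}\,d\xi,\qquad s\ge1,
\]
which are squared Sobolev norms of order $(s-D)/2$. There are three cases.
\begin{itemize}
\item For $s=D$ we obtain a multiple of the squared $L^2$ norm of the density.
\item For $s=D+2r$, $r>0$, we obtain the squared $H^r$ norm.
\item For $s<D$, $\calR_s(\nu)$ is finite exactly when the energy $\iint|\bb-\bb'|^{-s}d\nu\,d\nu$ is finite, see \citet[Chapter 3]{Mattila}. No density is needed. For example, it suffices that some $k>s$ of the coefficients have a bounded joint density.
\end{itemize}

Let $U_i$ be standard normal variables generated by the statistician, and let $\varphi_h$ be the $\mathcal N(0,h^2)$ density. Under $\nu$, the conditional density of $Y_i+hU_i$ given $X_i=x$ is
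\[
p_\nu(x,y)=\int\varphi_h(y-\bb^\top\bx)\,d\nu(\bb).
\]
The estimator is
\begin{equation}\label{eq:rmle}
\hat\mu=\argmin_{\nu\in\calP}\;-\frac1n\sum_{i=1}^n\ln p_\nu(X_i,Y_i+hU_i)+\alpha\calR_s(\nu).
\end{equation}
This is a convex problem which does not involve $f_X$. For $h=0$, with $p_\nu=T\nu$, it is the method of \cite{DMR}. For weak penalties a positive $h$, or some other discretization, is necessary. Indeed, putting mass $\sqrt t$ on a slab of width $t\to0$ around one observed hyperplane keeps the $L^2$ norm bounded and sends the likelihood with $h=0$ to infinity.

\paragraph{Prediction.} For a bounded Borel function $g:B\to\R$ let
\[
\delta^g_\nu(x,y)=\E_\nu[g(\bbeta)\,|\,X=x,Y=y]
\]
be the posterior expectation in model \eqref{eq:model}, without added noise. Any version bounded by $\|g\|_\infty$ may be used. If $T\nu$ exists we take $T(g\nu)/T\nu$, with $0/0=0$. We predict $g(\bbeta)$ for a new individual by $\delta^g_{\hat\mu}(X,Y)$. Members of the sample are covered by leaving them out of \eqref{eq:rmle}. The loss of a rule $\delta$ is
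\[
\calL_g(\delta,\mu)=\E_\mu\big|\delta(X,Y)-\delta_\mu^g(X,Y)\big|,
\]
where the expectation is over the new individual. No region of low density is trimmed.

This loss controls decisions. Suppose that treating an individual yields the gain $\beta_1$, and that treatment is given with probability $\pi(X,Y)$. Write $b_1$ for the function $g(\bb)=b_1$. The regret relative to a planner who knows $\mu$ is
\[
\Reg(\pi,\mu)=\E_\mu\big[\delta^{b_1}_\mu(X,Y)_+-\pi(X,Y)\beta_1\big].
\]
Conditioning on $(X,Y)$ gives
\begin{equation}\label{eq:reg}
\Reg(\one\{\delta>0\},\mu)\le\calL_{b_1}(\delta,\mu).
\end{equation}
Likewise, if $|\delta|\le\|g\|_\infty$, the quadratic regret $\E_\mu(\delta-\delta^g_\mu)^2$ lies between $\calL_g^2$ and $2\|g\|_\infty\calL_g$.

\paragraph{Parameter choice.} Write $s\wedge D=\min(s,D)$. For given $s$ we use
\begin{equation}\label{eq:tuning}
h=n^{-1/(s-1+s\wedge D)},\qquad\alpha=h^{s-1}.
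\end{equation}
The index $s$ can be selected by the minimum distance method of \cite{Yatracos}. On one half of the sample compute the estimators $\hat\mu_l$ for $s_l=1+l/\ln n$, $1\le l\le\lceil\ln^2n\rceil$. The densities $T\hat\mu_l$ exist by \eqref{eq:slice} below. Let $A_{jl}=\{T\hat\mu_j>T\hat\mu_l\}$, and let $I_2$ index the other half of the sample. We define $\tilde\mu$ as a candidate $\nu\in\{\hat\mu_l\}$ that minimizes
\[
S(\nu)=\max_{j,l}\Big|\frac1{|I_2|}\sum_{i\in I_2}\Big(\one_{A_{jl}}(X_i,Y_i)-\int\one_{A_{jl}}(X_i,y)\,T_{X_i}\nu(dy)\Big)\Big|.
\]

\section{Convergence rates}\label{sec:rates}

\subsection{Assumptions}

\begin{assump}\label{as:design}
The data follow model \eqref{eq:model}. The regressors take values in $\calX$ and have a density with $0<c_X\le f_X\le C_X<\infty$ on $\calX$.
\end{assump}

Rates are stated over the classes
\[
\calP_s(L)=\{\mu\in\calP:\ \calR_s(\mu)\le L\}.
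\]
The unit cubes are a normalization, since other boxes and other known bounds on the coefficients reduce to them by affine changes of $X$ and $Y$. We impose no lower bound on the density of $\mu$ or on $T\mu$. Constants may depend on $d,c_X,C_X$, and on $s,L,g$ where these occur.

The first theorem takes over the role of a source condition.

\begin{thm}[Stability]\label{thm:stab}
Let Assumption \ref{as:design} hold, and let $\mu,\nu$ be probability measures with $\|T(\mu-\nu)\|\le\eps$, where $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] If $\mu,\nu\in\calP$ and $g$ is a polynomial of degree $k$, then
\[
\calL_g(\delta^g_\nu,\mu)\le C\eps\ln^{2k}(1/\eps).
\]
\item[(b)] If $\mu,\nu\in\calP$ and $g$ is real analytic in a neighborhood of $B$, then $\calL_g(\delta^g_\nu,\mu)\le C\eps^\kappa$ for a constant $\kappa\in(0,1]$.
\item[(c)] Let $\mu,\nu$ be distributions on $\R^D$ under which $\E\max_j|\beta_j|^p\le1$, with $p>1$. Let $\bar\delta$ be the posterior mean of $\beta_j$ under $\nu$, truncated at $\pm\eps^{-1/p}$. Then
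\[
\E_\mu\big|\bar\delta(X,Y)-\E_\mu[\beta_j|X,Y]\big|\le C\eps^{1-1/p}\ln^2(1/\eps).
\]
\end{enumerate}
The constants do not depend on $\mu$ and $\nu$.
\end{thm}

By Pinsker's inequality, the theorem converts any Kullback--Leibler bound for any estimator of $\mu$ into a bound for its predictions. Part (c) includes cases in which $\mu$ is not identified, see \cite{Masten}.

For Gaussian location mixtures with bounded support, the quadratic regret is at most the \emph{square} of the Hellinger distance, up to a logarithm \citep{CW26}. This fails here. Take $d=1$ and $0<t\le1/2$. With probability $1-t$ let $\beta_1=0$ and let $\beta_0$ be uniform on $\{1/4\le|b|\le3/4\}$. With probability $t$ let $\beta_0$ be uniform on $[-1/2,1/2]$, and let $\beta_1=1/8$ under $\mu$ and $\beta_1=-1/8$ under $\nu$. The conditional densities differ by at most $t$, and only where both are at least $1-t$. So the Hellinger distance is $O(t)$. On the event $|Y|<1/4$, which has probability $t/2$, the posterior means differ by $1/4$. The quadratic regret is therefore at least $t/32$. The example also shows that the power of $\eps$ in (a) cannot be improved.

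\subsection{Convergence Rate Results}

Define
\[
r_n(s)=\begin{cases}n^{-\frac{s-1}{4s-2}},&1\le s\le d+1,\\[1mm]
n^{-\frac{s-1}{2(s+d)}},&s>d+1,\end{cases}
\qquad
\gamma(s)=\begin{cases}1/4,&s\le d+1,\\ 1+d/2,&s>d+1.\end{cases}
\]

\begin{thm}\label{thm:rate}
Let Assumption \ref{as:design} hold, let $s>1$, $n\ge4$, and choose $h,\alpha$ by \eqref{eq:tuning}. Then \eqref{eq:rmle} has a unique minimizer, and for every polynomial $g$ of degree $k$
\[
\sup_{\mu\in\calP_s(L)}\E\,\calL_g(\delta^g_{\hat\mu},\mu)\le C\,r_n(s)\,(\ln n)^{2k+\gamma(s)} .
\]
If $g$ is real analytic in a neighborhood of $B$, the left side is $O(n^{-\kappa})$ for some $\kappa>0$. Both bounds also hold for $\tilde\mu$, which uses neither $s$ nor $L$.
\end{thm}

For the $L^2$ penalty the rate is $n^{-d/(4d+2)}$. Its exponent grows from $1/6$ towards $1/4$ as regressors are added. The reason is that a projection of an $s$-dimensional measure has, on average over directions, $(s-1)/2$ derivatives in $L^2$. At the same time the constraints $\nu\ge0$ and $\nu(B)=1$ bound the squared stochastic error at resolution $h$ by $(nh)^{-1/2}$ up to logarithms, in every dimension. These constraints act like an $\ell^1$ penalty \citep{Heiss}. That effect is a drawback for density estimation, but here it is what keeps $d$ out of the exponent.

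For strong penalties the perturbation of the responses can be dropped, at the price of a bound that is slower than $r_n(s)$.

\begin{thm}\label{thm:orig}
Let Assumption \ref{as:design} hold, let $s=D+2r$ with $r>1/2$, and take $h=0$, $\alpha=n^{-1/3}$, $n\ge4$. Then \eqref{eq:rmle} almost surely has a unique minimizer, and for every polynomial $g$ of degree $k$
\[
\sup_{\mu\in\calP_s(L)}\E\,\calL_g(\delta^g_{\hat\mu},\mu)\le Cn^{-1/6}(\ln n)^{2k}.
\]
\end{thm}

The next result shows that the exponents in Theorem \ref{thm:rate} are optimal. The infima are over all rules computed from the sample, possibly with randomization and with knowledge of $f_X$.

\begin{thm}\label{thm:lower}
Let Assumption \ref{as:design} hold and let $s\ge1$. There are $L_0=L_0(d,s)$ and $c>0$ such that for all $L\ge L_0$ and all $n$
\[
\inf_{\hat\delta}\sup_{\mu\in\calP_s(L)}\E\,\calL_{b_1}(\hat\delta,\mu)\ \ge\
\inf_{\hat\pi}\sup_{\mu\in\calP_s(L)}\E\Reg(\hat\pi,\mu)\ \ge\ c\,r_n(s).
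\]
\end{thm}

For $s>1$ both minimax risks therefore equal $r_n(s)$ up to logarithmic factors. Since $r_n(1)=1$, no rule is uniformly consistent at $s=1$. Finally, analyticity is necessary.

\begin{thm}\label{thm:analytic}
Let Assumption \ref{as:design} hold, let $s>1$, and let $L\ge L_1(d,s)$ be sufficiently large. Let $g:B\to\R$ be bounded and Borel. Suppose that rules $\hat\delta_n$ satisfy
\[
\sup_{\mu\in\calP_s(L)}\E\,\calL_g(\hat\delta_n,\mu)=O(n^{-\kappa})
\]
for some $\kappa>0$. Then $g$ agrees almost everywhere with a function that is real analytic in the interior of $B$.
\end{thm}

In particular, no finite order of Sobolev smoothness gives a polynomial rate for $\PP(\beta_1>0|X,Y)$. In contrast, the decision whether to treat, which depends on the sign of $\E[\beta_1|X,Y]$, can be learned with polynomially small regret.

\section{Conclusion}\label{sec:concl}

With bounded continuous regressors, very different coefficient distributions can fit the data equally well. Theorem \ref{thm:stab} shows that they make nearly the same predictions of individual coefficients. As a result, regularized maximum likelihood gives minimax rates for these predictions up to logarithms, without smoothness and without heavy-tailed regressors.

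We have not determined the exact logarithmic factors. For the quadratic regret our results only place the minimax rate between $r_n(s)^2$ and $r_n(s)$, up to logarithms. We also leave open the exact condition on $g$ at the boundary of $B$, and the efficient computation of \eqref{eq:rmle} for large $d$.

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. We write $dQ=f_X(x)\,dx\,dy$, and $|E|$ for the Lebesgue measure of a set. Fix an even Schwartz function $\Phi$ on $\R$ with $\one_{[-1,1]}\le\F\Phi\le\one_{[-2,2]}$, and put $\Phi_K=K\Phi(K\,\cdot)$. Convolutions with functions of one variable act on $y$.

\subsection{Proof of Theorem \ref{thm:stab}}

We use two classical results.
\begin{itemize}
\item \emph{The Mikhlin--H\"ormander theorem} \citep[Theorem 6.2.7]{Grafakos}. Let $M$ be smooth on $\R^2\setminus\{0\}$ and homogeneous of degree zero, with derivatives of order $0,1,2$ bounded by $A$ on the unit circle. Then $|\{|\F^{-1}(M\F f)|>u\}|\le CA\|f\|_1/u$ for $f\in L^1\cap L^2$ and $u>0$.
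\item \emph{V.~Markov's inequality} \citep[Section 2.7]{Rivlin}. A polynomial $P$ of degree at most $m$ on an interval of length $\ell$ satisfies $\max|P^{(k)}|\le(2m^2/\ell)^k\max|P|/k!$. By duality the same holds for polynomials with values in a Banach space.
\end{itemize}

The main work is the case of one regressor.

\begin{lem}\label{lem:core}
Let $\sigma$ be a signed measure on $[-d,d]\times[-1,1]$ with $\|\sigma\|\le1$. Let $\rho_x$ and $J_x$ be the images of $\sigma$ and $v^k\sigma$ under $(a,v)\mapsto a+vx$. For all integers $1\le k<m$,
\[
\int_{-1}^1\|J_x\|\,dx\le\Big(\frac{Cm}{k}\Big)^{2k}\Big(\int_{-1}^1\|\rho_x\|\,dx+e^{-m}\Big),
\]
where $C$ depends only on $d$.
\end{lem}

\begin{proof}
Denote the last factor by $\eps$. The left side is at most $2$, so we may assume $\eps\le1$.

Convolving $\sigma$ in the variable $a$ with a smooth probability density on $[-1,1]$ convolves $\rho_x$ and $J_x$ with the same density. This does not increase $\|\rho_x\|$. As the density shrinks to a point mass, the bound for the original $J_x$ follows by lower semicontinuity and Fatou's lemma. We may therefore assume that $\sigma=f(a,v)\,da\,\lambda(dv)$, with $f$ bounded and $\lambda$ a finite positive measure. Then $\rho_x$ and $J_x$ have densities
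\[
\rho(x,y)=\int f(y-vx,v)\,\lambda(dv),\qquad J(x,y)=\int v^kf(y-vx,v)\,\lambda(dv).
\]
For $|x|\le1$ they vanish unless $|y|\le A:=d+2$. Let $\Omega=[-1,1]\times[-A,A]$.

\emph{Step 1: $J$ cannot concentrate on a small set.} We use an interaction estimate of the kind known from kinetic theory \citep{Bony}. Fix $(x,y)$, let $w(dv)=|f(y-vx,v)|\lambda(dv)$, and let $u\in[-1,1]$ be the $w$-average of $v^k$. By the Cauchy--Schwarz inequality,
\[
|J-u\rho|\le\int|v^k-u|\,dw\le V,\qquad V^2:=\frac12\iint(v^k-v'^k)^2\,w(dv)\,w(dv').
\]
For $v\ne v'$ the map $(x,y)\mapsto(y-vx,y-v'x)$ has Jacobian $|v-v'|$. Hence
\[
\int_{\R^2}V^2\,dx\,dy=\frac12\iint_{v\neq v'}\frac{(v^k-v'^k)^2}{|v-v'|}\,d|\sigma|\,d|\sigma|\le k .
\]
Since $|J|\le|\rho|+V$, every measurable $E\subset\Omega$ satisfies
\begin{equation}\label{eq:small}
\int_E|J|\le\eps+\sqrt{k|E|}.
\end{equation}

\emph{Step 2: high frequencies.} Put $\Lambda=2^{5m}m\ge e^{3m}$. Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$, $\chi(x)=1$ for $|x|\le1-e^{-m}$, and $\|\chi'\|_2^2\le Ce^m$. The Fourier transforms in $(x,y)$ are
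\[
\F(\chi\rho)(\tau,t)=\int\F\chi(\tau+vt)e^{-ita}\,d\sigma,\qquad
\F(\chi J)(\tau,t)=\int v^k\F\chi(\tau+vt)e^{-ita}\,d\sigma .
\]
Fix $\theta\in C_c^\infty(\R)$ with $\theta(v)=v$ on $[-1,1]$, and define $H$ by
\[
\F H(\tau,t)=\theta(-\tau/t)^k\,\big(1-\F\Phi(t/\Lambda)\big)\,\F(\chi\rho)(\tau,t).
\]
The first factor extends smoothly to $\R^2\setminus\{0\}$ and satisfies the multiplier condition with constant $C^k$. Also $\|\chi\rho-\Phi_\Lambda*(\chi\rho)\|_1\le C\eps$. Therefore
\begin{equation}\label{eq:weak}
|\{|H|>u\}|\le C^k\eps/u .
\end{equation}
The remainder $H'=\chi J-\chi\,(\Phi_\Lambda*J)-H$ has Fourier transform
\[
\big(1-\F\Phi(t/\Lambda)\big)\int\big(\theta(v)^k-\theta(-\tau/t)^k\big)\F\chi(\tau+vt)e^{-ita}\,d\sigma .
\]
It vanishes for $|t|\le\Lambda$, and $|\theta(v)^k-\theta(-\tau/t)^k|\le C^k|\tau+vt|/|t|$. Minkowski's inequality and Plancherel's theorem give
\[
\|H'\|_2\le C^k\|\chi'\|_2\Lambda^{-1/2}\le C^ke^{-m}.
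\]

Let $E=\Omega\cap\{|H|>e^{2m}\}$. By \eqref{eq:weak}, $|E|\le C^ke^{-2m}$, so \eqref{eq:small} yields $\int_E|J|\le C^k\eps$. Again by \eqref{eq:weak},
\[
\int_{\Omega\setminus E}|H|\le|\Omega|e^{-m}+\int_{e^{-m}}^{e^{2m}}\frac{C^k\eps}{u}\,du\le C^km\eps .
\]
Finally $\int_\Omega(1-\chi)|J|\le2e^{-m}$. Together these bounds give
\begin{equation}\label{eq:high}
\int_\Omega|J|\le\int_\Omega|\Phi_\Lambda*J|+C^km\eps .
\end{equation}

\emph{Step 3: low frequencies.} Let $K_i=2^im$. Write $\Phi_\Lambda=\sum_{i=0}^{5m}q_i$, with $q_0=\Phi_m$ and $q_i=\Phi_{K_i}-\Phi_{K_i/2}$ for $i\ge1$. Fix $i$ and abbreviate $q=q_i$, $K=K_i$. For a function $\Psi$ with $\Psi^{(k)}=q$, put
\[
G(x,y)=(\Psi*\rho)(x,y)=\int\Psi(y-a-vx)\,d\sigma .
\]
Then $\partial_x^kG=(-1)^kq*J$. As $\F q$ is supported in $[-2K,2K]$, Bernstein's inequality gives
\[
\int|\partial_x^mG(x,y)|\,dy\le\|q^{(m-k)}\|_1\le C(2K)^{m-k}.
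\]

We now choose $\Psi$. For $i\ge1$, fix a real Schwartz function whose Fourier transform $\vartheta$ equals $1/(\mathrm{i}t)$ on $1/2\le|t|\le2$, and take $\F\Psi(t)=K^{-k}\vartheta(t/K)^k\F q(t)$. Then $\|\Psi\|_1\le(C/K)^k$. For $i=0$, integrate $q$ repeatedly from $0$. Then $|\Psi|\le\|\Phi\|_1(2A)^{k-1}/(k-1)!\le(C/k)^k$ on $[-2A,2A]$. In both cases
\[
\int_\Omega|G|\le(C/N)^k\eps,\qquad\text{where } N=K\text{ for }i\ge1\text{ and }N=k\text{ for }i=0 .
\]
Note that $N\le K$.

Regard $\Gamma(u)=G(u+\cdot,\cdot)$, $u\in[0,1]$, as a function with values in $L^1([-1,0]\times[-A,A])$. Let $\ell=m/(2e^2K)\le1$, and let $P$ be the Taylor polynomial of $\Gamma$ of degree $m-1$ at $u_0\in\{0,1\}$. On the subinterval of length $\ell$ that contains $u_0$,
\[
\|P\|\le(C/N)^k\eps+C(2K)^{-k}\frac{(2K\ell)^m}{m!}\le(C/N)^k\eps,
\]
because $(2K\ell)^m/m!\le e^{-m}$. Markov's inequality gives
\[
\|\Gamma^{(k)}(u_0)\|=\|P^{(k)}(u_0)\|\le\Big(\frac{CmK}{kN}\Big)^k\eps .
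\]
The two values of $u_0$ together cover $\Omega$. Summing over $i$, we obtain
\[
\int_\Omega|\Phi_\Lambda*J|\le\big((Cm/k)^{2k}+5m(Cm/k)^k\big)\eps .
\]
Since $m\le(2m/k)^k$, this and \eqref{eq:high} prove the lemma.
\end{proof}

\begin{lem}\label{lem:mono}
For every signed measure $\sigma$ on $B$, every integer $m\ge1$ and every multi-index $\bl$ with $|\bl|<m$,
\[
\|T(\bb^\bl\sigma)\|\le C^{|\bl|}\min\big(m^{2|\bl|},e^{m/2}\big)\big(\|T\sigma\|+e^{-m}\|\sigma\|\big).
\]
\end{lem}

\begin{proof}
Denote the last factor by $[\sigma]$. Fix $j\ge1$ and the coordinates $x_l$, $l\ne j$. Apply Lemma \ref{lem:core} to the image of $\sigma/\|\sigma\|$ under $\bb\mapsto(b_0+\sum_{l\ne0,j}b_lx_l,\ b_j)$, and integrate over the fixed coordinates. By Assumption \ref{as:design} and $\|b_j^k\sigma\|\le\|\sigma\|$,
\[
[b_j^k\sigma]\le(Cm/k)^{2k}[\sigma],\qquad1\le k<m .
\]
For $\eta>0$ we have $(m/k)^k\le\eta^{-k}e^{\eta m}$. With $\eta=1/(4d)$, the factor is therefore at most $C^k\min(m^{2k},e^{m/(2d)})$. Applying this for $j=1,\ldots,d$ in turn proves the claim for monomials in the slopes.

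For the intercept, any measure $\sigma'$ on $B$ satisfies $T_x(b_0\sigma')=y\,T_x\sigma'-\sum_{j\ge1}x_jT_x(b_j\sigma')$, with $|y|\le D$. Using this $l_0$ times bounds $\|T(\bb^\bl\sigma)\|$ by $(2D)^{l_0}$ times the maximum over slope monomials of degree at most $|\bl|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $\sigma=\nu-\mu$. For almost every $x$ we have $T_x(g\mu)=\delta^g_\mu T_x\mu$, and likewise for $\nu$. Hence $(\delta^g_\nu-\delta^g_\mu)T_x\mu=T_x(g\sigma)-\delta_\nu^gT_x\sigma$, and
\begin{equation}\label{eq:link}
\Big|\calL_g(\delta^g_\nu,\mu)-\|T(g\sigma)\|\Big|\le\|g\|_\infty\|T\sigma\| .
\end{equation}

(a) Apply Lemma \ref{lem:mono} to each monomial of $g$, with $m=k+\lceil\ln(1/\eps)\rceil$.

(b) The function $g$ extends holomorphically to a product of Bernstein ellipses, so its tensor Chebyshev coefficients decay geometrically. Truncating at total degree $k$ gives a polynomial within $Ce^{-ck}$ of $g$ on $B$. The absolute values of its monomial coefficients sum to at most $C3^k$. Lemma \ref{lem:mono} with $m=\lceil\ln(1/\eps)\rceil$ gives, for $k<m$ and some $C_1\ge e$,
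\[
\|T(g\sigma)\|\le Ce^{-ck}+C\,C_1^ke^{-m/2}.
\]
Take $k=\lfloor m/(4\ln C_1)\rfloor$ and use \eqref{eq:link}.

(c) Let $R=\eps^{-1/p}$, and let $\sigma'$ be the restriction of $\sigma$ to $[-R,R]^D$. The moment bound gives $\|\sigma-\sigma'\|\le2\eps$ and $\|b_j(\sigma-\sigma')\|\le2R\eps$. Rescaling $\sigma'$ to $B$ does not change $\|T\sigma'\|\le3\eps$. So Lemma \ref{lem:mono} yields $\|T(b_j\sigma)\|\le CR\eps\ln^2(1/\eps)$. Write $\delta_\mu,\delta_\nu$ for the posterior means of $\beta_j$. Then
\[
(\bar\delta-\delta_\mu)T_x\mu=T_x(b_j\sigma)-\bar\delta\,T_x\sigma+(\bar\delta-\delta_\nu)T_x\nu .
\]
The second term contributes at most $R\eps$. By Jensen's inequality the third contributes at most $\E_\nu(|\beta_j|-R)_+\le R\eps$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:orig}}

The Fourier transform of $T_x\sigma$ is $t\mapsto\F\sigma(t\bx)$. The substitution $\xi=t\bx$ has Jacobian $|t|^d$, and $|t|\le|\xi|\le\sqrt D|t|$. So for $K\ge0$
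\begin{equation}\label{eq:slice}
\int_\calX\int_{|t|\ge K}|\F\sigma(t\bx)|^2\,dt\,dx\le C\int_{|\xi|\ge K}|\xi|^{-d}|\F\sigma(\xi)|^2\,d\xi .
\end{equation}
This is the standard computation behind the projection theorems in \citet[Chapters 4 and 5]{Mattila}. It shows that $T\nu$ exists and is square integrable when $\calR_1(\nu)<\infty$.

Let $\PP_n$ be the empirical measure of $Z_i=(X_i,Y_i+hU_i)$, and let $\PP=p_\mu Q$ be their law. As in the treatment of convex models by \cite{vdG}, define
\[
\psi_\nu=\frac{p_\nu-p_\mu}{p_\nu+p_\mu},\qquad\Delta_\nu=\int\frac{(p_\nu-p_\mu)^2}{p_\nu+p_\mu}\,dQ .
\]
Then $|\psi_\nu|\le1$, $\PP\psi_\nu=-\Delta_\nu/2$, $\PP\psi_\nu^2\le\Delta_\nu$, and $\int|p_\nu-p_\mu|\,dQ\le\sqrt{2\Delta_\nu}$.

Let $\mu\in\calP_s(L)$. Compare a minimizer $\hat\mu$ with $(1-t)\hat\mu+t\mu$, use the convexity of $\calR_s$, and let $t\downarrow0$. This gives $\PP_n(p_\mu/p_{\hat\mu})-1\le\alpha(\calR_s(\mu)-\calR_s(\hat\mu))$. Since $(1-u)/(1+u)\ge(1-u)/2$ for $u\ge0$, we obtain
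\begin{equation}\label{eq:basic}
\Delta_{\hat\mu}+\alpha\calR_s(\hat\mu)\le\alpha L+2(\PP_n-\PP)\psi_{\hat\mu}.
\end{equation}

\begin{lem}\label{lem:emp}
Let $1/n\le h\le(2\ln n)^{-1/2}$ and $\Xi=\sup_{\nu\in\calP}\{2(\PP_n-\PP)\psi_\nu-\Delta_\nu/2\}$. For every $\mu\in\calP$,
\[
\E\,\Xi\le C\min\Big\{\Big(\frac{\ln n}{nh}\Big)^{1/2},\ \frac{(\ln n)^{D+1}}{nh^D}\Big\}.
\]
\end{lem}

The second bound is of the type proved by \cite{JG21}. For the first we use an offset Rademacher process, in the spirit of \cite{LRS}.

\begin{proof}
For $\tau\ge1/n$ let $A_\tau=\{|y|\le D+1,\ p_\mu\ge\tau\}$. Then $Q(A_\tau)\le2(D+1)$ and
\[
\PP(A_\tau^c)\le2(D+1)\tau+2e^{-1/(2h^2)}\le C\tau .
\]
Write $k_\bb(x,y)=\varphi_h(y-\bb^\top\bx)$, so that $k_\bb\le1/h$.

\emph{First bound.} Take $\tau=(\ln n/(nh))^{1/2}$ and $A=A_\tau$. Replacing $\psi_\nu$ by $\psi_\nu\one_A$ costs at most $C\tau$ in expectation. Let $e_i$ be independent random signs. We use the contraction inequality with an offset \citep[Lemma 5]{MZ}: if $|a_i(\nu)-a_i(\nu')|\le|a_i'(\nu)-a'_i(\nu')|$ for all $i,\nu,\nu'$, then for any function $F$
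\[
\E\sup_\nu\Big\{F(\nu)+\sum_ie_ia_i(\nu)\Big\}\le\E\sup_\nu\Big\{F(\nu)+\sum_ie_ia'_i(\nu)\Big\}.
\]
The function $\psi_\nu$ is a $2$-Lipschitz function of $p_\nu/p_\mu$. Symmetrization and contraction give
\begin{equation}\label{eq:sym}
\E\,\Xi\le C\tau+2\,\E\sup_\nu\Big\{4\int W\,d\nu-\frac{\Delta_\nu}4\Big\},\qquad
W(\bb)=\frac1n\sum_{i=1}^ne_i\frac{\one_Ak_\bb}{p_\mu}(Z_i).
\end{equation}

Put $w(\bb)=\int_Ak_\bb/p_\mu\,dQ$. The summands of $W(\bb)$ are centered, are bounded by $1/(h\tau)$, and have variance at most $w(\bb)/h$. Let $t=h\tau/48$. From $e^u\le1+u+u^2$ for $|u|\le1$ we get
\[
\E\exp\big(nt\,[W(\bb)-\tau w(\bb)/48]\big)\le1 .
\]
Both $W$ and $w$ are Lipschitz with constant $C/(h^2\tau)\le Cn^3$. Taking the maximum over a grid in $B$ of mesh $n^{-4}$ therefore gives
\[
\E\sup_{\bb\in B}\,[W(\bb)-\tau w(\bb)/48]\le\frac{C\ln n}{nt}+\frac Cn\le C\tau .
\]
Distinguishing $p_\nu\le3p_\mu$ from $p_\nu>3p_\mu$ shows that $p_\nu\le3p_\mu+3(p_\nu-p_\mu)^2/(p_\nu+p_\mu)$. Hence
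\[
\tau\int w\,d\nu=\tau\int_A\frac{p_\nu}{p_\mu}\,dQ\le C\tau+3\Delta_\nu .
\]
When the last two displays are inserted in \eqref{eq:sym}, the terms in $\Delta_\nu$ cancel. Thus $\E\,\Xi\le C\tau$.

\emph{Second bound.} Divide $B$ into at most $Ch^{-D}$ cubes of side at most $h/D$. On each cube replace $\bb\mapsto k_\bb$ by its Taylor polynomial of degree $m-1$ at the center. Since $\|\varphi_1^{(m)}\|_\infty\le(2^mm!)^{1/2}$, the error is at most $h^{-1}(2^m/m!)^{1/2}$. This is at most $n^{-3}$ for $m=\lceil C\ln n\rceil$.

So every $p_\nu$ is uniformly within $n^{-3}$ of a fixed linear space of dimension at most $C(m/h)^D$. Also $\|p_\nu\|_\infty\le n$. By the volume bound for covering numbers there is a finite $\mathcal N\subset\calP$ with $\ln\#\mathcal N\le Ch^{-D}(\ln n)^{D+1}$, such that each $p_\nu$ is uniformly within $Cn^{-3}$ of some $p_{\nu'}$ with $\nu'\in\mathcal N$. Then $|\psi_\nu-\psi_{\nu'}|\le Cn^{-2}+2\cdot\one_{A_{1/n}^c}$.

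The expression in $\Xi$ equals $2\PP_n\psi_\nu-\PP\psi_\nu$, so restricting the supremum to $\mathcal N$ costs at most $C/n$ in expectation. For fixed $\nu$, the bound $\PP\psi_\nu^2\le\Delta_\nu$ gives
\[
\E\exp\Big(\frac n8\big[2(\PP_n-\PP)\psi_\nu-\Delta_\nu/2\big]\Big)\le1 .
\]
The expected maximum over $\mathcal N$ is therefore at most $8\ln\#\mathcal N/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The set $\calP$ is weakly compact, and the log-likelihood is weakly continuous and concave. The functional $\calR_s$ is lower semicontinuous by Fatou's lemma, and strictly convex where it is finite. So there is a unique minimizer.

We may assume that $n$ is large. With \eqref{eq:tuning} we have $\alpha=r_n(s)^2$. Moreover $(nh)^{-1/2}=\alpha$ if $s\le D$, and $(nh^D)^{-1}=\alpha$ if $s>D$. By \eqref{eq:basic} and Lemma \ref{lem:emp},
\begin{equation}\label{eq:fit}
\E\big[\Delta_{\hat\mu}+\alpha\calR_s(\hat\mu)\big]\le C\alpha(\ln n)^{2\gamma(s)}.
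\end{equation}

Let $\sigma=\hat\mu-\mu$, and split $T\sigma$ into $\Phi_{1/h}*T\sigma$ and a remainder. The function $\F\Phi/\F\varphi_1$ is smooth with compact support. Thus $\Phi_{1/h}$ is the convolution of $\varphi_h$ with a function whose $L^1$ norm does not depend on $h$, and
\[
\int|\Phi_{1/h}*T\sigma|\,dQ\le C\int|p_{\hat\mu}-p_\mu|\,dQ\le C\Delta_{\hat\mu}^{1/2}.
\]
By \eqref{eq:slice}, the squared $L^2$ norm of the remainder is at most $Ch^{s-1}\calR_s(\sigma)$. As $T\sigma$ vanishes for $|y|>D$, we get $\|T\sigma\|\le C\Delta_{\hat\mu}^{1/2}+C(\alpha\calR_s(\sigma))^{1/2}$. Now \eqref{eq:fit} gives
\begin{equation}\label{eq:tv}
\E\|T(\hat\mu-\mu)\|\le Cr_n(s)(\ln n)^{\gamma(s)},
\end{equation}
uniformly for $s$ in compact subsets of $(1,\infty)$. Apply Theorem \ref{thm:stab} with $\eps=\max(\|T\sigma\|,1/n)$; if $\eps>1/2$, use $\calL_g\le2\|g\|_\infty$ instead. This proves the bound for polynomials and, by Jensen's inequality, the bound for analytic $g$.

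It remains to prove \eqref{eq:tv} for $\tilde\mu$. Condition on the first half of the sample and its perturbations. Let
\[
S_0(\nu)=\max_{j,l}\Big|\int_{A_{jl}}T(\mu-\nu)\,dQ\Big|\le\tfrac12\|T(\mu-\nu)\|,\qquad\eta=\max_l|S(\hat\mu_l)-S_0(\hat\mu_l)| .
\]
Hoeffding's inequality gives $\E\eta\le C(\ln n/n)^{1/2}$. For every $l$, the set $\{T\tilde\mu>T\hat\mu_l\}$ is one of the sets $A_{jl}$. Therefore
\[
\tfrac12\|T(\tilde\mu-\hat\mu_l)\|\le S_0(\tilde\mu)+S_0(\hat\mu_l)\le2S_0(\hat\mu_l)+2\eta,
\]
and so $\|T(\tilde\mu-\mu)\|\le3\|T(\hat\mu_l-\mu)\|+4\eta$. For large $n$ there is an $l$ with $s-1/\ln n<s_l\le s$. Then $\mu\in\calP_{s_l}(L)$ and $\gamma(s_l)\le\gamma(s)$. Also $r_n(s_l)\le Cr_n(s)$, because the exponent is a Lipschitz function of $s$. Since that exponent is less than $1/2$, the term $\E\eta$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orig}]
Give $H^r(\R^D)$ the norm $\calR_s^{1/2}$. By the trace theorem, the functionals
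\[
f\mapsto\int_{[-1,1]^d}f(y-x^\top b',b')\,db'
\]
are bounded on $H^r$, uniformly in $z=(x,y)\in\calX\times\R$. Hence $p_\nu(z)=T\nu(z)=\langle\nu,v_z\rangle$ with $\calR_s(v_z)\le C$. The criterion is weakly lower semicontinuous, coercive and strictly convex on the closed convex set $\calP\cap H^r$. It is almost surely finite at $\mu$. So it has a unique minimizer, and \eqref{eq:basic} holds.

Let $A=\{|y|\le D,\ p_\mu\ge\tau\}$. We argue as for \eqref{eq:sym}, with offset $\alpha\calR_s(\nu)$ and $W=n^{-1}\sum_ie_i\one_A(Z_i)v_{Z_i}/p_\mu(Z_i)$. This gives
\[
\E\Delta_{\hat\mu}\le\alpha L+C\tau+2\,\E\sup_\nu\big\{4\langle\nu,W\rangle-\tfrac\alpha2\calR_s(\nu)\big\}
\le\alpha L+C\tau+\frac{16}\alpha\E\calR_s(W).
\]
Here $\E\calR_s(W)\le Cn^{-1}\int_Ap_\mu^{-1}dQ\le C/(n\tau)$. With $\tau=\alpha=n^{-1/3}$ we obtain $\E\|T(\hat\mu-\mu)\|\le Cn^{-1/6}$. Conclude with Theorem \ref{thm:stab}(a) as before.
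\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The first inequality follows from \eqref{eq:reg}. For the second we average over a random density that consists of a smooth background and many small clusters at unknown positions.

\emph{Construction.} Let $\omega=1/(16d)$ and
\[
S=[-\tfrac12,\tfrac12]\times[-\omega,\omega]^d,\qquad G=\calX\times[-\tfrac14,\tfrac14].
\]
Choose a smooth density $f_0(\bb)=u(b_0)v(b_1,\ldots,b_d)$ as follows. The density $u$ is supported in $[-1,1]$ and is a positive constant on $[-\frac34,\frac34]$. The density $v$ is even, supported in $[-2\omega,2\omega]^d$, and positive on $[-\frac32\omega,\frac32\omega]^d$. Since $Tf(x,y)=\int f(y-x^\top b',b')\,db'$, we have $T(b_1f_0)=0$ on $G$.

Let $\zeta$ be a smooth radial density supported in the unit ball, and let $\zeta_K=K^D\zeta(K\,\cdot)$. For large $K$ and small constants $\theta,a_0$ depending only on $d$, put
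\[
M=\lceil\theta K^{(s\wedge D)/D}\rceil,\qquad N=M^D,\qquad a=a_0K^{-(s-D)_+/2},\qquad\eps=a\sqrt{K/N}.
\]
Then $N\asymp K^{s\wedge D}$, $M\le2\theta K$ and $\eps\asymp K^{-(s-1)/2}$.

Divide each side of $S$ into $M$ equal parts. Let $\bc_1,\ldots,\bc_N$ be independent, each uniform on one of the resulting boxes. Let $\nu=N^{-1}\sum_k\delta_{\bc_k}$ be their empirical measure. Its mean $\bar\nu$ is uniform on $S$. Define
\[
f=f_0+a\,\zeta_K*(\nu-\bar\nu).
\]
The function $f_0$ is bounded below on the $\omega/2$-neighborhood of $S$. So for small $a_0$ and $K\ge4/\omega$, $f$ is a probability density on $B$, and $Tf_0\ge c$ wherever $T(f-f_0)\ne0$.

\emph{Step 1: $f\in\calP_s(L_0)$.} For $t\ge1$, a ball of radius $1/t$ contains at most $C(1+N/t^D)$ of the points $\bc_k$. Since $\F\zeta\ge\cos1$ on the unit ball,
\[
\int_{|\xi|\le t}|\F\nu|^2\le C\|\zeta_t*\nu\|_2^2\le C\|\zeta_t*\nu\|_\infty\le C(1+t^D/N).
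\]
For $s=D$, the case $t=K$ gives $\calR_s(\zeta_K*\nu)\le C$. For $s\ne D$, summation over dyadic shells gives
\[
\calR_s(\zeta_K*\nu)\le C\sum_{t=1,2,4,\ldots}t^{s-D}\Big(1+\frac{t^D}N\Big)\Big(1+\frac tK\Big)^{-s-1}\le CK^{(s-D)_+}.
\]
By convexity the same bounds hold for $\bar\nu$. Hence $\calR_s(f)\le L_0(d,s)$ for every realization.

\emph{Step 2: the gain of a planner who knows $f$.} Let $J=T(b_1f)$ and fix $z=(x,y)\in G$. Then
\[
J(z)=\frac aN\sum_k(\eta_k-\E\eta_k),\qquad\eta_k=\eta(\bc_k),\qquad\eta(\bc)=T\big(b_1\zeta_K(\cdot-\bc)\big)(z).
\]
We have $|\eta|\le CK$. Fix the slope coordinates of $\bc\in S$. As a function of the intercept coordinate $c_0$, $\eta$ is supported in an interval of length $2\sqrt D/K$ inside $[-\frac12,\frac12]$. It satisfies $\int|\eta|\,dc_0\le1$ and $\int\eta\,dc_0=c_1$. The Cauchy--Schwarz inequality gives $\int\eta^2dc_0\ge c_1^2K/(2\sqrt D)$. Thus
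\[
\sum_k\E\eta_k^2=N\int\eta^2\,d\bar\nu\ge c_*NK,\qquad c_*=\omega^2/(6\sqrt D).
\]
Also $|\E\eta_k|\le M$ and $\sum_k|\E\eta_k|\le N$. With $\theta=c_*/4$, the variance $V$ of $\sum_k\eta_k$ is therefore at least $c_*NK-NM\ge c_*NK/2$.

The centered fourth moment of the sum is at most $3V^2+CK^2V$. This is at most $CV^2$, because $N\ge cK$. H\"older's inequality now gives $\E|J(z)|\ge c\,a\sqrt V/N\ge c\eps$. Since $\E J(z)=0$,
\begin{equation}\label{eq:oracle}
\E\int_GJ_+\,dQ\ge c\eps .
\end{equation}

\emph{Step 3: the information in the sample.} Let $I$ be the mutual information between $(\bc_k)_k$ and the sample. By independence, $\E|\F(f-f_0)(\xi)|^2\le a^2|\F\zeta(\xi/K)|^2/N$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence and using \eqref{eq:slice}, we get
\[
I\le n\,\E\,\KL(Tf\cdot Q,\ Tf_0\cdot Q)\le Cn\,\E\|T(f-f_0)\|_2^2\le Cn\eps^2 .
\]

\emph{Step 4: the gain of a feasible rule.} Let $\bar f$ be the conditional mean of $f$ given the sample, and let $\phi=b_1(\bar f-f_0)$. By Jensen's inequality and independence, $\E|\F\phi(\xi)|^2\le a^2/N$ for all $\xi$.

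Let $\Pi_k^0$ and $\Pi_k$ be the prior and posterior laws of $\bc_k$. Then
\[
\bar f-f_0=\frac aN\sum_k\zeta_K*(\Pi_k-\Pi_k^0).
\]
The supports of the summands have bounded overlap, since $M\le K$. The $\bc_k$ are independent, so $\sum_k\E\,\KL(\Pi_k,\Pi_k^0)\le I$. Pinsker's inequality yields
\[
\E\|\phi\|_2^2\le C\frac{a^2K^D}{N^2}\sum_k\E\|\Pi_k-\Pi_k^0\|^2\le C\frac{a^2K^DI}{N^2}.
\]
Fix $\varrho>0$. In \eqref{eq:slice}, use the pointwise bound on $\F\phi$ for $|\xi|\le\varrho K$ and the $L^2$ bound elsewhere. This gives
\[
\E\|T\phi\|_2^2\le C\eps^2\big(\varrho+\varrho^{-d}I/N\big).
\]
On $G$, the conditional mean of $J$ given the sample is $T\phi$. Hence every rule satisfies
\[
\E\int_G\hat\pi J\,dQ=\E\int_G\hat\pi\,T\phi\,dQ\le C\big(\E\|T\phi\|_2^2\big)^{1/2}.
\]

The regret equals $\int(J_+-\hat\pi J)\,dQ$, and the integrand is nonnegative. Restrict the integral to $G$ and use \eqref{eq:oracle} and Step 3:
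\[
\E\Reg(\hat\pi,f)\ge\eps\Big(c-C\big(\varrho+\varrho^{-d}nK^{-(s-1+s\wedge D)}\big)^{1/2}\Big).
\]
Choose first $\varrho$ small, and then $K=C'n^{1/(s-1+s\wedge D)}$ with $C'$ large. The right side is then at least $c\eps/2\asymp r_n(s)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:analytic}}

We use the characterization of analyticity by the Fourier--Bros--Iagolnitzer transform \citep[Section V.2]{BCH}. A compactly supported integrable function $u$ agrees almost everywhere near $\bb^\circ$ with a real analytic function if
\begin{equation}\label{eq:fbi}
\Big|\int u(\bb)\exp\big(-i\omega^\top\bb-|\omega||\bb-\bc|^2\big)\,d\bb\Big|\le Ce^{-c|\omega|}
\end{equation}
for all $\omega\in\R^D$ and all $\bc$ in a neighborhood of $\bb^\circ$.

Fix $\bb^\circ$ in the interior of $B$. Fix a smooth $\chi$ with compact support in that interior, such that $0\le\chi\le1$ and $\chi=1$ on a ball of radius $2\varrho$ around $\bb^\circ$. We verify \eqref{eq:fbi} for $u=g\chi$ and $|\bc-\bb^\circ|\le\varrho$. It suffices to consider large $\lambda=|\omega|$. All constants below are uniform in $\bc$ and $\omega$.

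\emph{An almost invisible perturbation.} Write $\omega=(\omega_0,\omega')$. Choose $x_*=\pm(1,0,\ldots,0)^\top\in\calX$ with $\omega_0x_*^\top\omega'\le0$, and set
\[
\xi=\omega_0\bx_*-\omega=(0,\ \omega_0x_*-\omega').
\]
Then $\lambda\le|\xi|\le2\lambda$. Define
\[
w_0(\bb)=\exp\big(i\xi^\top\bb-\lambda|\bb-\bc|^2\big),\qquad w=\chi w_0 .
\]
We have $\|w-w_0\|_1\le Ce^{-c\lambda}$ and $|\F w_0(t\bx)|=(\pi/\lambda)^{D/2}\exp(-|t\bx-\xi|^2/(4\lambda))$.

For $x\in\calX$, the distance $|t\bx-\xi|$ is at least $|t|$ and at least $\lambda-\sqrt D|t|$. So its square is at least $c(t^2+\lambda^2)$. Fourier inversion gives $|Tw_0|\le Ce^{-c\lambda}$ on $\calX\times\R$. Since $Tw$ vanishes for $|y|>D$, we obtain
\[
\Big|\int w\,\Big|\le\|Tw\|\le Ce^{-c\lambda}.
\]

\emph{A two-point argument.} Fix a density $f_1\in C^\infty(\R^D)$ that is supported in $B$ and positive in its interior. Put $L_1=2\calR_s(f_1)$. Let $w'$ be the real or the imaginary part of $w$, and define
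\[
f_2=f_1+\lambda^{-s-1}\Big(w'-f_1\int w'\Big).
\]
We have $|w'|\le\chi$ and $\calR_s(w')\le C\lambda^{2s}$. So $f_2\in\calP_s(L)$ for large $\lambda$. Moreover $\|T(f_2-f_1)\|\le\eps:=Ce^{-c\lambda}$.

We may assume $|\hat\delta_n|\le\|g\|_\infty$, since truncation does not increase the loss. Take $n=\lceil\eps^{-1/2}\rceil$. The joint laws of the sample and the new observation under $f_1$ and $f_2$ differ by at most $(n+1)\eps$ in total variation norm. By the triangle inequality and the hypothesis,
\[
\calL_g(\delta^g_{f_2},f_1)\le\E_{f_1}|\hat\delta_n-\delta^g_{f_1}|+\E_{f_1}|\hat\delta_n-\delta^g_{f_2}|
\le Cn^{-\kappa}+2\|g\|_\infty(n+1)\eps\le Ce^{-c\lambda}.
\]
By \eqref{eq:link}, $\|T(g(f_2-f_1))\|\le Ce^{-c\lambda}$. Multiply by $\lambda^{s+1}$, use the bound on $\int w$, and combine the real and imaginary parts. With a smaller $c$ this gives
\[
\|T(gw)\|\le Ce^{-c\lambda}.
\]

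\emph{Conclusion.} Let $F(x)=\F(gw)(\omega_0\bx)$. Then $|F(x)|\le\|T_x(gw)\|$, so $\int_\calX|F|\le Ce^{-c\lambda}$. Also $F$ is Lipschitz with constant $C\lambda$. Averaging over the points of $\calX$ within distance $t\le1$ of $x_*$ gives
\[
|F(x_*)|\le Ct^{-d}e^{-c\lambda}+C\lambda t .
\]
The choice $t=e^{-c\lambda/(d+1)}$ shows that $F(x_*)$ is exponentially small in $\lambda$. Since $\xi-\omega_0\bx_*=-\omega$, the number $F(x_*)$ is exactly the integral in \eqref{eq:fbi} with $u=g\chi$.

Thus $g$ agrees almost everywhere with an analytic function near each interior point of $B$. These local representatives are continuous, so they coincide on overlaps and define one analytic function on the interior of $B$.\hfill$\square$

\end{document}
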